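# Nonparametric Prediction Games: A Unique Nash Equilibrium and the Rate at Which It Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static prediction game, a learner chooses a classifier while a data generator with objectives of its own transforms the data. The standard conditions for a unique Nash equilibrium call for convexity and strong regularization. We show that an expressive learner needs neither in the large-sample limit. Let instances and sender types range over compact metric spaces, let the learner use the logistic loss, and let legitimate data remain unchanged. Each abusive sender may have any continuous cost that increases strictly with the classifier's score. The game on the true distributions then has an almost everywhere unique equilibrium classifier. *All* equilibria of Nash logistic regression, played on the input space with a universal kernel and slowly vanishing regularization, converge to this classifier, *uniformly over all distributions*. We also determine the minimax rate for Lipschitz costs in dimension $d>2$ whose slopes with respect to the logistic loss lie in $[1,\kappa]$. It is $n^{-1/(2d)+o(1)}$ for $\kappa=1$ and $\Theta(1/\log n)$ for every $\kappa>1$. A polynomial-time algorithm attains both rates.

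**Key Words:** Static Prediction Games, Nash Equilibrium, Universal Consistency, Minimax Rates

## 1. Introduction

A spam filter is trained on past messages, but it is applied to messages that were written to evade it. Brückner, Kanzow, and Scheffer (2012) model this situation as a static game between a learner and a data generator whose costs need not be opposite. They argue that an equilibrium is a sound recommendation only if it is unique, since players who follow different equilibria may both fare badly.

Their analysis starts from *theoretical* costs, which are defined on distributions, and then passes to regularized empirical costs. For the empirical game they prove uniqueness with the monotonicity criterion of Rosen (1965). This requires convex action sets in feature space, convex losses of equal curvature, and a lower bound on the product of the players' regularization parameters. For unweighted Nash logistic regression, the bound is $\rho_{-1}\rho_{+1}\ge1$. Rota Bulò et al. (2017) need a bound of the same kind for randomized players.

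Two questions remain. Does the theoretical game single out a classifier? And do the equilibria of the empirical game approach it? The bound cannot settle the second question. The parameter $\rho_{+1}$ describes the adversary, so the bound forbids the learner to let $\rho_{-1}$ tend to zero, as nonparametric learning requires. Work on performative prediction meets a similar barrier. Stable models are unique under weak feedback (Perdomo et al., 2020) and PPAD-hard to find beyond that regime (Anagnostides et al., 2026), although stable *mixtures* of models remain accessible (Farina and Perdomo, 2026).

We answer both questions for games that are played on the input space and in which only abusive instances are transformed. Apart from compactness and continuity, we only assume that every sender prefers a lower score. The theoretical game then has a unique equilibrium classifier (Theorem 5). Every equilibrium of kernel Nash logistic regression converges to it as the regularization slowly vanishes (Theorem 6). The convergence is uniform over all distributions, which is impossible in ordinary classification on infinite domains. The reason is that the senders' search for weak spots forces regularity on the equilibrium.

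Under Lipschitz and dimension assumptions we then find the minimax rate (Corollary 12). It is polynomial when all senders incur the logistic loss plus a transformation cost. It becomes logarithmic as soon as this loss may carry weights that depend on both sender and message, however close to one they are. We also obtain a dimension-free rate for finitely many sender types, and a sharp threshold for a model in which legitimate senders react too.

Several earlier results are close to ours. Unrestricted classifiers have been studied in zero-sum games (Pydi and Jog, 2022; Frank, 2024), and in finite games that are best-response equivalent to zero-sum games (Dritsoula et al., 2017; Roussillon and Loiseau, 2021). With a common additive loss, our theoretical game is a Cournot–Nash problem (Blanchet and Carlier, 2016) and an unbalanced transport problem (Liero et al., 2018). Vacher and Vialard (2023) give statistical rates for the latter under quadratic costs. These approaches rest on a convex program, which is not available for general sender costs. They also do not describe the equilibria of the regularized non-zero-sum game.

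We borrow three tools. The hull in Section 3.1 is the double conjugate of Nöldeke and Samuelson (2018). The comparison in Section 3.2 adapts the classical argument for unique loads in crowding games (see Milchtaich, 2000). The insertion procedure in Section 4.4 is due to Milchtaich (1996). Our main contributions are the consistency theorem, whose non-adversarial counterpart is treated by Steinwart (2005), and the matching upper and lower bounds.

Section 2 defines the games, and Section 3 proves existence and uniqueness. Section 4 shows how to learn the equilibrium, and Section 5 proves that the rates are optimal. Section 6 treats two special instances; Section 7 concludes.

## 2. Problem Setting

Instances lie in a compact metric space $(\mathcal X,\operatorname{dist})$, which may be a finite set of bag-of-words vectors. Legitimate instances follow a distribution $\nu$. An abusive sender has a *type* $s$, which describes the original message and the sender's preferences. Types follow a distribution $\mu$ on a compact metric space $\mathcal S$. We give both classes equal weight.

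We describe a decision function $f$ by its *score* $u=\log(1+e^f)$, and we admit any Borel function $u:\mathcal X\to[0,\infty]$ as a score. The predicted probability of abuse is $\eta_u=1-e^{-u}$.

The data generator chooses a *transformation* $\gamma$, that is, a distribution on $\mathcal S\times\mathcal X$ with first marginal $\mu$. Senders may thus randomize, but they must send actual instances. The second marginal $q$ is the distribution of abusive instances at application time. The learner's logistic costs are
$$L(u;q,\nu)=\int u\,d\nu+\int\lambda(u)\,dq,\qquad \lambda(u)=-\log(1-e^{-u}).$$
Pointwise minimization shows that $u$ minimizes $L$ over all scores if, and only if,
$$e^{-u}\,q=(1-e^{-u})\,\nu\quad\text{as measures.}\tag{1}$$
Where $u$ is finite, this says that $q=(e^u-1)\nu$.

A sender of type $s$ who sends $x$ and receives score $u$ pays $C(s,x,u)$. We make the following assumption throughout.

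**Assumption 1** *The function $C:\mathcal S\times\mathcal X\times[0,\infty]\to(-\infty,\infty]$ is continuous and strictly increasing in its last argument.*

The sender costs of Nash logistic regression correspond to $\mathcal S=\mathcal X$ and
$$C(s,x,u)=u+\tfrac{\rho_{+1}}2\|\phi(x)-\phi(s)\|^2\tag{2}$$
for a continuous feature map $\phi$. Assumption 1 also permits a different non-convex loss for every type.

Let $V_u(s)=\inf_x C(s,x,u(x))$. An instance that attains this infimum is a *best response* of $s$ to $u$. A transformation is a best response if it is concentrated on such pairs $(s,x)$.

Let $\mathcal H$ be the Hilbert space of a continuous *universal* kernel on $\mathcal X$, so that $\mathcal H$ is dense in the continuous functions. Such kernels exist on every compact metric space. We consider two games. In an equilibrium $(u,\gamma)$ of either game, $\gamma$ is a best response to $u$.

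- In the *theoretical game* $G_0(\mu,\nu)$, the score $u$ minimizes $L(\cdot\,;q,\nu)$ over all scores.
- In the *kernel game* $G_\rho(\mu,\nu)$ with $\rho>0$, it is the score of the function $f\in\mathcal H$ that minimizes $L+\frac\rho2\|f\|_{\mathcal H}^2$.

Comparison with $f=0$ shows that every equilibrium satisfies
$$L(u;q,\nu)\le2\log2,\qquad\text{and}\quad\|f\|_{\mathcal H}^2\le(4\log2)/\rho\ \text{ if }\rho>0.\tag{3}$$

The training data are independent samples $s_1,\dots,s_n$ from $\mu$ and $x_1,\dots,x_n$ from $\nu$, with empirical distributions $\hat\mu$ and $\hat\nu$. By *Nash logistic regression* we mean the game $G_\rho(\hat\mu,\hat\nu)$. It differs from the kernel method of Brückner et al. (2012), in which instances of both classes may move anywhere in the span of the mapped sample.

We write $W$ for the 1-Wasserstein distance, and $\|\varphi\|$ for the maximum of the supremum norm and the Lipschitz constant of $\varphi$. Probabilities and expectations that involve all equilibria at once are outer ones.

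## 3. The Theoretical Prediction Game

Replacing $C$ by $\arctan C$ changes no best response. In this section and in Section 4.1 we therefore take $C$ to be bounded.

### 3.1 Existence of an Equilibrium

Let $\tau(s,x,v)$ be the value $u\in[0,\infty]$ for which $C(s,x,u)$ is closest to $v$. As the unique minimizer of a continuous function over a compact set, $\tau$ is continuous. If $v\le C(s,x,\infty)$, it is the least $u$ with $C(s,x,u)\ge v$. We define the *hull* of a score $u$ by
$$\bar u(x)=\sup_{s\in\mathcal S}\tau(s,x,V_u(s)).$$
This is the lowest score that makes no sender better off than $u$ does.

**Lemma 1** *The functions $\eta_{\bar u}$, where $u$ ranges over all scores, are equicontinuous. Moreover, $\bar u\le u$ and $V_{\bar u}=V_u$. If $x$ is a best response of $s$ to $u$, then $\bar u(x)=u(x)$, and $x$ is a best response of $s$ to $\bar u$.*

**Proof.** The function $1-e^{-\tau}$ is uniformly continuous for $v$ in a compact interval that contains the range of $C$. This gives equicontinuity. Since $V_u(s)\le C(s,x,u(x))$, we have $\tau(s,x,V_u(s))\le u(x)$, with equality at a best response. Hence $\bar u\le u$ and $V_{\bar u}\le V_u$. By construction, $C(s,x,\bar u(x))\ge V_u(s)$ for all $s$ and $x$. The remaining claims follow. ■

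Passing to the hull thus leaves the learner's loss on abusive instances unchanged. If $\gamma$ is a best response to $u$ and the learner's costs are finite, then
$$L(u;q,\nu)=L(\bar u;q,\nu)+\int(u-\bar u)\,d\nu.\tag{4}$$
In particular, if $(u,\gamma)$ is an equilibrium of $G_0$, then so is $(\bar u,\gamma)$, and $u=\bar u$ holds $\nu$-almost everywhere.

**Lemma 2** *For $\rho>0$, the game $G_\rho(\mu,\nu)$ has an equilibrium.*

**Proof.** The transformations form a convex, weakly compact set. By strong convexity, the learner has a unique response $f_\gamma$ to each of them. It lies in the ball given by (3), which is compact in the supremum norm. If $\gamma_j\to\gamma$, then every uniform limit point of $f_{\gamma_j}$ minimizes the objective for $\gamma$, because the norm is lower semicontinuous. Hence $\gamma\mapsto f_\gamma$ is continuous.

For a continuous score $u$, the best responses are the transformations $\gamma'$ with
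$$\int\big(C(s,x,u(x))-V_u(s)\big)\,d\gamma'=0.\tag{5}$$
They form a convex set, which is nonempty by measurable selection. Equation 5 is preserved when $\eta_u$ converges uniformly and $\gamma'$ converges weakly. The fixed point theorem of Glicksberg (1952) now yields an equilibrium. ■

The next lemma is the basis of both existence and consistency. The scores of the kernel game may oscillate more and more as $\rho\to0$, but their hulls cannot.

**Lemma 3** *Let $\mu_j\to\mu$ and $\nu_j\to\nu$ weakly, and let $0\le\rho_j\to0$. Let $(u_j,\gamma_j)$ be an equilibrium of $G_{\rho_j}(\mu_j,\nu_j)$. Then there is an equilibrium $(u,\gamma)$ of $G_0(\mu,\nu)$ such that, along a subsequence,*
$$\eta_{\bar u_j}\to\eta_u\ \text{uniformly},\qquad\gamma_j\to\gamma\ \text{weakly},\qquad\int(u_j-\bar u_j)\,d\nu_j\to0.$$

**Proof.** Lemma 1 and compactness provide a subsequence along which the first two limits exist. Each $\gamma_j$ is a best response to $\bar u_j$, so (5) shows that $\gamma$ is a best response to $u$.

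Both losses of the learner are nonnegative, and they become bounded and continuous on $[0,\infty]$ after truncation. Therefore
$$L(u;q,\nu)\le\liminf_j L(\bar u_j;q_j,\nu_j).$$
If $h$ is the score of a fixed $f\in\mathcal H$, then $L(u_j;q_j,\nu_j)\le L(h;q_j,\nu_j)+\frac{\rho_j}2\|f\|^2_{\mathcal H}$. Together with (4), this gives
$$L(u;q,\nu)+\limsup_j\int(u_j-\bar u_j)\,d\nu_j\le L(h;q,\nu).$$

The infimum of the right-hand side over $f\in\mathcal H$ equals its infimum over all scores. Indeed, clipping a decision function to $[-B,B]$ raises either loss by at most $e^{-B}$, both losses are 1-Lipschitz in $f$, and $\mathcal H$ is dense in $L^1(q+\nu)$. Hence $u$ is optimal, and the limit superior is zero. ■

### 3.2 Uniqueness of the Equilibrium

In place of a condition on the pseudo-Jacobian, we use an order property of best responses.

**Lemma 4** *Let $u,u'$ be scores and $A=\{u>u'\}$. If some best response of $s$ to $u$ lies in $A$, then every best response of $s$ to $u'$ lies in $A$.*

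**Proof.** Let $x\in A$ be a best response to $u$. Every $x'\notin A$ satisfies
$$C(s,x,u'(x))<C(s,x,u(x))\le C(s,x',u(x'))\le C(s,x',u'(x')).\qquad■$$

**Theorem 5** *Under Assumption 1, the game $G_0(\mu,\nu)$ has an equilibrium. Any two equilibria $(u,\gamma)$ and $(u',\gamma')$ satisfy $u=u'$ almost everywhere with respect to $\nu+q+q'$, and $V_u=V_{u'}$ almost everywhere with respect to $\mu$. Moreover, $(u,\gamma')$ is again an equilibrium.*

**Proof.** Existence follows from Lemmas 2 and 3.

Draw $s$ from $\mu$, and then draw $x$ from $\gamma(\cdot\mid s)$ and $x'$ from $\gamma'(\cdot\mid s)$. For $A=\{u>u'\}$, Lemma 4 gives $q(A)\le q'(A)$. The score $u'$ is finite on $A$, and $u$ is finite $\nu$-almost everywhere. By (1),
$$\int_A(e^u-1)\,d\nu\le q(A)\le q'(A)=\int_A(e^{u'}-1)\,d\nu.$$
This forces $\nu(A)=0$, and then $q'(A)=q(A)=0$. The set $\{u'>u\}$ is treated in the same way.

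Thus $u$ and $u'$ agree almost surely at both $x$ and $x'$. It follows that
$$V_u(s)\le C(s,x',u(x'))=V_{u'}(s)\le C(s,x,u'(x))=V_u(s).$$
So the values agree, and $\gamma'$ is a best response to $u$. Finally, $u$ satisfies (1) for $q'$ because $u'$ does. ■

The last statement rules out miscoordination: the players may select their equilibria independently. From now on, $(u^*,\gamma^*)$ denotes an equilibrium of $G_0(\mu,\nu)$ whose score is a hull. We measure the error of a score by
$$\operatorname{err}(u)=\int|\eta_u-\eta_{u^*}|\,d\nu\ \le\ \int|u-u^*|\,d\nu.$$

## 4. Finding the Equilibrium from a Sample

We first prove consistency under Assumption 1 alone. We then derive a stability bound and use it to obtain rates for two methods.

### 4.1 Consistency of Nash Logistic Regression

We do not claim that the empirical game has only one equilibrium. The following theorem shows that the choice among its equilibria ceases to matter.

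**Theorem 6** *Let Assumption 1 hold, with $C$ normalized to be bounded. Let $\rho_n\to0$ and $n\rho_n\to\infty$. For every $\epsilon>0$, the probability that $G_{\rho_n}(\hat\mu,\hat\nu)$ has an equilibrium $(u,\gamma)$ with*
$$\operatorname{err}(u)+\int|V_u-V_{u^*}|\,d\mu>\epsilon\tag{6}$$
*tends to zero, uniformly over all $\mu$ and $\nu$.*

The second term concerns fresh senders, who may search all of $\mathcal X$ for weak spots of the learned classifier.

**Proof.** Let $\mathcal U_n$ be the set of scores of the functions with $\|f\|^2_{\mathcal H}\le(4\log2)/\rho_n$, and put
$$Z_n=W(\hat\mu,\mu)+W(\hat\nu,\nu)+\sup_{u\in\mathcal U_n}\Big|\int\eta_u\,d(\hat\nu-\nu)\Big|.$$
The first two terms tend to zero in expectation, uniformly in $\mu$ and $\nu$, as one sees by partitioning the spaces into finitely many small cells. The third has expectation $O((n\rho_n)^{-1/2})$ by the Rademacher bound for Lipschitz functions of a kernel ball (Bartlett and Mendelson, 2002). It therefore suffices to exclude (6) whenever $n$ is large and $Z_n$ is small.

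Suppose this fails. Then there are distributions $(\mu_j,\nu_j)$, samples of sizes $n_j\to\infty$ with $Z_{n_j}\to0$, and empirical equilibrium scores $u_j$ that satisfy (6). Let $u_j^*$ be the equilibrium score of $G_0(\mu_j,\nu_j)$. Along a subsequence, $(\mu_j,\nu_j)$ and $(\hat\mu_j,\hat\nu_j)$ have a common weak limit $(\mu,\nu)$.

Apply Lemma 3 to $u_j$ and then to $u_j^*$. Their hulls converge to continuous equilibrium scores $u$ and $u'$ of $G_0(\mu,\nu)$. By Lemma 1 and Theorem 5,
$$\int|\eta_{\bar u_j}-\eta_{u_j^*}|\,d\nu_j\to\int|\eta_u-\eta_{u'}|\,d\nu=0,\qquad\int|V_{u_j}-V_{u_j^*}|\,d\mu_j\to\int|V_u-V_{u'}|\,d\mu=0.$$
It remains to compare $u_j$ with its hull. We have
$$0\le\int(\eta_{u_j}-\eta_{\bar u_j})\,d\nu_j\le\int(u_j-\bar u_j)\,d\hat\nu_j+Z_{n_j}+\Big|\int\eta_{\bar u_j}\,d(\hat\nu_j-\nu_j)\Big|.\tag{7}$$
The first term on the right tends to zero by Lemma 3. So does the last, because $\eta_{\bar u_j}$ converges uniformly. This contradicts (6). ■

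### 4.2 Stability of the Equilibrium

Rates require a quantitative assumption. We now drop the normalization of $C$.

**Assumption 2** *There are constants $\kappa\ge1$, $D\ge1$, and $d>2$ such that, for all $s,x,x'$ and $0\le u\le u'<\infty$:*

1. *$u'-u\le C(s,x,u')-C(s,x,u)\le\kappa(u'-u)$;*
2. *$|C(s,x,u)-C(s,x',u)|\le(1+u)\operatorname{dist}(x,x')$, and $\operatorname{dist}(x,x')\le D$;*
3. *for $0<r\le1$, at most $(D/r)^d$ closed balls of radius $r$ are needed to cover $\mathcal X$.*

On a compact subset of $\mathbb R^d$ with a suitably scaled metric, this covers the weighted logistic costs
$$C(s,x,u)=a(s,x)\,u+c(s,x),\qquad1\le a\le\kappa,\tag{8}$$
with $a$ and $c$ uniformly Lipschitz in $x$. For a Lipschitz kernel, (2) is the case $\kappa=1$, whatever the value of $\rho_{+1}$.

Let $M=3(1+D)$. We call a score *regular* if $\|u\|\le M$. The letter $K$ denotes constants that depend only on $\kappa$, $d$, and $D$, unless stated otherwise.

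**Lemma 7** *Let Assumptions 2.1 and 2.2 hold. A function $u=\sup_{s\in\mathcal S'}\tau(s,\cdot,v_s)$, with $\mathcal S'\subseteq\mathcal S$ and real $v_s$, is regular if it is at most $2$ somewhere. In particular, the hull of every equilibrium score of $G_\rho$, $\rho\ge0$, is regular.*

**Proof.** Let $z=u(x)<\infty$ and $r=(1+z)\operatorname{dist}(x,x')$. For $s\in\mathcal S'$,
$$C(s,x',z+r)\ge C(s,x',z)+r\ge C(s,x,z)\ge v_s.$$
Hence $u(x')\le u(x)+(1+u(x))\operatorname{dist}(x,x')$. This gives first $1+u\le M$ and then the Lipschitz bound. The last claim follows from (3). ■

Consequently $q^*=(e^{u^*}-1)\nu\le e^M\nu$, so $\operatorname{err}$ also controls the error on abusive test instances at equilibrium.

Under Assumption 2, the empirical distribution of $n$ independent draws from any distribution on $\mathcal X$ has expected $W$-error at most $Kn^{-1/d}$ (Dudley, 1969; Boissard and Le Gouic, 2014). Define
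$$\tilde q=\frac1n\sum_i\gamma^*(\cdot\mid s_i),\qquad Y_n=W(\hat\nu,\nu)+W(\tilde q,q^*).$$
The measure $\tilde q$ is a conditional expectation of an empirical distribution of $q^*$. By Jensen's inequality,
$$\mathbb E\,Y_n\le Kn^{-1/d}.\tag{9}$$

Our rates are expressed through the modulus
$$\omega_\kappa(\delta)=\min_{J\in\{1,2,\dots\}}\Big(\frac1J+\delta\,(1+\kappa+\dots+\kappa^{J-1})\Big),\qquad\delta>0.$$
It is increasing, concave, and at least $\delta$. As $\delta\to0$,
$$\omega_1(\delta)\asymp\sqrt\delta,\qquad\omega_\kappa(\delta)\asymp\frac1{\log(1/\delta)}\quad\text{for fixed }\kappa>1.\tag{10}$$
For the second relation, take $J$ near $\frac12\log_\kappa(1/\delta)$, and note that $\delta\kappa^{J-1}\ge1$ once $J\ge1+\log_\kappa(1/\delta)$.

**Lemma 8** *Under Assumption 2, the following holds for almost every sample. Let $\delta>0$ with $\delta\ge Y_n$. Let $u$ be a regular score, and let $\gamma$ be a transformation of $\hat\mu$ with second marginal $q$, such that*

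1. *$C(s,x,u(x))\le V_u(s)+\delta$ for $\gamma$-almost all $(s,x)$;*
2. *$\big|\int\varphi\,dq-\int\varphi\,(e^u-1)\,d\hat\nu\big|\le\delta\|\varphi\|$ for all Lipschitz functions $\varphi$.*

*Then $\int|u-u^*|\,d\nu\le K\omega_\kappa(\delta)$.*

**Proof.** Put $\Delta=u-u^*$. Draw $(s,x)$ from $\gamma$ and $x^*$ from $\gamma^*(\cdot\mid s)$, so that $x^*$ has distribution $\tilde q$. Adding the two best-response inequalities gives
$$C(s,x,u(x))-C(s,x,u^*(x))\le C(s,x^*,u(x^*))-C(s,x^*,u^*(x^*))+\delta.$$
By Assumption 2.1, this implies
$$\Delta(x)\le\kappa\,\Delta(x^*)_++\delta,\qquad-\Delta(x^*)\le\kappa\,(-\Delta(x))_++\delta.\tag{11}$$

Fix $J$, and define levels by
$$t_0=0,\qquad t_{j+1}=\kappa t_j+\delta.\tag{12}$$
Let $\psi$ interpolate the values $\psi(t_j)=j/J$, $0\le j\le J$, linearly, with $\psi=0$ below $0$ and $\psi=1$ above $t_J$. Its Lipschitz constant is $1/(J\delta)$. The map $t\mapsto\kappa t+\delta$ carries each interval between two levels onto the next. Hence $\psi(\kappa t_++\delta)\le\psi(t)+1/J$ for every real $t$.

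For $\varphi=\psi(\Delta)$, the first inequality in (11) now yields
$$\int\varphi\,dq\le\int\varphi\,d\tilde q+\frac1J.$$
Up to errors of at most $K\delta\|\varphi\|$, the left integral equals $\int\varphi\,(e^u-1)\,d\nu$ and the right one equals $\int\varphi\,(e^{u^*}-1)\,d\nu$. This follows from condition 2, regularity, and $Y_n\le\delta$. Since $\|\varphi\|\le1+2M/(J\delta)$, we obtain
$$\int\varphi\,(e^u-e^{u^*})\,d\nu\le K\Big(\frac1J+\delta\Big).$$
The integrand is at least $\Delta_+-t_J$, and $\delta\le t_J$. Therefore $\int\Delta_+\,d\nu\le K(1/J+t_J)$.

For $\varphi=\psi(-\Delta)$, the second inequality in (11) gives $\int\varphi\,d\tilde q\le\int\varphi\,dq+1/J$. The same steps then bound the negative part of $\Delta$. Minimizing over $J$ completes the proof. ■

### 4.3 Rates for Nash Logistic Regression

We say that the kernel has *approximation order* $\beta>0$ if, whenever $\|g\|\le1$ and $0<t\le1$, some $f\in\mathcal H$ satisfies $\sup|f-g|\le t$ and $\|f\|_{\mathcal H}\le\beta t^{-\beta}$. Sobolev kernels on compact subsets of $\mathbb R^d$, such as the Laplace kernel, have this property for some $\beta$, by extension and mollification. In this subsection, constants may also depend on $\beta$ and on the supremum of the kernel.

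**Theorem 9** *Let Assumptions 1 and 2 hold, and let the kernel have approximation order $\beta$. For $0<\rho\le1$, put $\delta=n^{-1/d}+\rho^{1/(8\beta+6)}$. Then, for all $\mu$ and $\nu$,*
$$\mathbb E\sup_u\operatorname{err}(\bar u)\le K\omega_\kappa(\delta),\qquad\mathbb E\sup_u\operatorname{err}(u)\le K\omega_\kappa(\delta)+\frac K{\sqrt{n\rho}},$$
*where $u$ ranges over all equilibrium scores of $G_\rho(\hat\mu,\hat\nu)$.*

**Proof.** Fix an equilibrium $(u,\gamma)$. Write $\hat L=L(\cdot\,;q,\hat\nu)$ and $\zeta=\rho^{1/(4\beta+3)}$.

Let $h$ be a score whose norm $\|h\|$ is bounded by a constant. We have $\hat L(h+\zeta)\le\hat L(h)+\zeta$. The decision function $g=\log(e^{h+\zeta}-1)$ satisfies $\|g\|\le K/\zeta$. Taking $t=\zeta^2$, we find $f\in\mathcal H$ with $\sup|f-g|\le K\zeta$ and $\|f\|_{\mathcal H}\le K\zeta^{-2\beta-1}$. The learner's optimality and (4) give
$$\hat L(\bar u)+\int(u-\bar u)\,d\hat\nu=\hat L(u)\le\hat L(h)+K\zeta.\tag{13}$$

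For $\|\varphi\|\le1$ and $|r|\le1$, apply this to
$$h_r=\log\big(1+(e^{\bar u}-1)\exp(r\varphi e^{\bar u})\big),$$
whose norm is bounded by Lemma 7. This score arises by adding $r\varphi e^{\bar u}$ to the decision function of $\bar u$. The logistic loss has a bounded second derivative, so
$$\hat L(h_r)\le\hat L(\bar u)+r\Big(\int\varphi\,(e^{\bar u}-1)\,d\hat\nu-\int\varphi\,dq\Big)+Kr^2.$$
With $r=\pm\sqrt\zeta$, inequality (13) bounds the absolute value of the bracket by $K\sqrt\zeta$.

By Lemma 1, $\gamma$ is a best response to $\bar u$. Thus Lemma 8 applies to $(\bar u,\gamma)$ with parameter $Y_n+K\sqrt\zeta$. The first claim follows from (9) and the concavity of $\omega_\kappa$. For the second claim, (13) with $h=\bar u$ gives $\int(u-\bar u)\,d\hat\nu\le K\zeta$. As in (7), replacing $\hat\nu$ by $\nu$ costs $K(n\rho)^{-1/2}$ in expectation for $\eta_u$, and at most $MW(\hat\nu,\nu)$ for $\eta_{\bar u}$. ■

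With $\rho=n^{-1/2}$, all equilibria converge at a polynomial rate if $\kappa=1$, and at rate $1/\log n$ otherwise. With $\rho\le n^{-(8\beta+6)/d}$, their hulls attain the rate $\omega_\kappa(n^{-1/d})$.

### 4.4 An Insertion Approach

Solving the kernel game requires optimization over $\mathcal X$, which may be hard. The theoretical equilibrium can be estimated without it. Algorithm 1 lets the sampled senders compete for the sampled legitimate instances. It uses the abbreviation $b(N)=\log(1+N/n)$.

**Algorithm 1** Insertion Solver for Nonparametric Prediction Games

1. Create $n$ copies of each type $s_i$. Let $N_l$ denote the current number of copies at index $l\in\{1,\dots,n\}$, initially zero.
2. For each copy in turn, of type $s$, do the following.
   - Place it at an index $l$ that minimizes $C(s,x_l,b(N_l+1))$.
   - While a copy of some type $s'$ at some index $l$ has $\min_{l'\ne l}C(s',x_{l'},b(N_{l'}+1))<C(s',x_l,b(N_l))$, move it to a minimizing index $l'$.
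3. Set $v_i=\min_lC(s_i,x_l,b(N_l))$.
4. Return the score $\hat u(x)=\max_i\tau(s_i,x,v_i)$.

Evaluating $\hat u$ takes $n$ scalar inversions of $C$. For costs of the form (8), these are explicit.

**Theorem 10** *Let Assumptions 1 and 2 hold. Algorithm 1 makes at most $n^4$ moves, and hence polynomially many evaluations and comparisons of $C$. For all $\mu$ and $\nu$, its output satisfies $\mathbb E\operatorname{err}(\hat u)\le K\omega_\kappa(n^{-1/d})$.*

**Proof.** We first recall the termination argument of Milchtaich (1996). Let $N^0$ be the loads before a round of step 2, when no copy wants to move. We claim that two properties hold during the round. The loads exceed $N^0$ by one at a single index. Furthermore, each copy placed or moved in this round sits at an index that minimizes its cost under the loads $N_l^0+1$.

A copy of the latter kind does not want to move. Neither does any other copy outside the index with the extra load. So the next mover leaves that index and compares all indices under the loads $N^0_l+1$, which preserves both properties. Hence each of the $n^2$ rounds has at most $n^2$ moves.

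Let $\gamma$ give mass $n^{-2}$ to each copy at its final position, and let $z_l=b(N_l)$. Because $b(N+1)-b(N)\le1/n$, a copy of $s_i$ at index $l$ satisfies
$$C(s_i,x_l,z_l)\le v_i+\kappa/n.\tag{14}$$
By construction, $\hat u(x_l)\le z_l$ and $V_{\hat u}(s_i)\ge v_i$. Thus condition 1 of Lemma 8 holds with $\kappa/n$. Some load is at most $n$, so $\hat u$ is regular by Lemma 7.

If $N_l>0$, then (14) and Assumption 2.1 give $\hat u(x_l)\ge z_l-\kappa/n$. If $N_l=0$, then $\hat u(x_l)=z_l=0$. Index $l$ contributes mass $(e^{z_l}-1)/n$ to $q$, and $\frac1n\sum_le^{z_l}=2$. Therefore condition 2 holds with $2\kappa/n$. The claim follows from Lemma 8, (9), and concavity. ■

## 5. Optimality of the Rates

Inequality (11) allows a small discrepancy to grow by a factor $\kappa$ whenever a sender passes it on. We now show that this amplification occurs, and that it can be triggered by a property of $\nu$ that the sample does not reveal. We hide this property in parities. Niles-Weed and Rigollet (2022) use the related device of matching moments for transport distances.

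**Theorem 11** *Let $\kappa\ge1$, $d>2$, $D\ge\max(3,\kappa)$, and $\epsilon>0$. There is a constant $c_0>0$ with the following property. For every large $n$, there are finite spaces, costs of the form (8) that satisfy Assumptions 1 and 2, and a distribution $\mu$, such that every estimator $\hat u$ has*
$$\mathbb E\operatorname{err}(\hat u)\ge c_0\,\omega_\kappa(n^{-1/d-\epsilon})$$
*for some $\nu$. The estimator may know $C$ and $\mu$.*

**Proof.** *Parameters.* Fix an integer $m\ge2$ with $(m-1)d\epsilon>1$, and let $\alpha=2^{1-m}$. Define $\delta_J$ by
$$\delta_J\,(1+\kappa+\dots+\kappa^{J-1})=\frac\alpha{32\kappa J}.$$
Take the least $J$ with $\delta_J\le n^{-1/d-\epsilon}$. Then $J\to\infty$ as $n\to\infty$, and minimality gives
$$\omega_\kappa(n^{-1/d-\epsilon})\le\omega_\kappa(\delta_{J-1})\le\frac2{J-1}\le\frac4J.\tag{15}$$
Let $\delta=\delta_J$, define the levels $t_j$ by (12), and write $t=t_J=\alpha/(32\kappa J)$. Put $N=\lfloor\delta^{-d}/(4Jm)\rfloor$. Since $\delta\le J^{-2}$, we have $N\ge1$ for large $n$.

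*Instances.* The space $\mathcal X$ consists of *nodes* $j=-J,\dots,J$. The two end nodes are single points. An inner node $j$ consists of the points $(j,i,l,b)$ with $1\le i\le N$, $1\le l\le m$, and $b\in\{0,1\}$. We call the pair $(j,i)$ a *group*.

Distinct points have distance $\delta$ within a node, distance $1/J$ if their node numbers differ by a nonzero even number, and distance $\kappa$ otherwise. This is an ultrametric. It can be covered by two balls for $r\ge1/J$, by $2J+1$ balls for $r\ge\delta$, and by $|\mathcal X|\le\delta^{-d}$ balls for any $r$. Hence Assumption 2.3 holds.

Each inner node has legitimate mass $w=1/(4J)$. Every group carries a hidden string $\sigma^{j,i}\in\{0,1\}^m$, and the mass of node $j$ is spread uniformly over the points $(j,i,l,\sigma_l^{j,i})$. We call these points and the two ends *occupied*. In the *odd case* all hidden strings have odd parity, and in the *even case* they all have even parity.

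Define offsets
$$z_{-j}=t_j\quad(0\le j\le J),\qquad z_j=-t_j\quad(0\le j<J),\qquad z_J=-\kappa t_{J-1}=\delta-t.$$
We divide the remaining legitimate mass, which exceeds $1/2$, between the two ends so that the node masses $\nu_j$ satisfy
$$\sum_j\nu_j(e^{z_j}-1)=0.\tag{16}$$
The inner nodes contribute $O(t^2)$ to this sum, and $\delta\le t/J$. So the sum equals $t(\nu_{-J}-\nu_J+o(1))$. For large $n$, the intermediate value theorem gives a solution with $\nu_{\pm J}\ge1/5$. It does not depend on the hidden strings.

*Senders.* For $-J\le j<J$, a *link* of senders with total mass $w$ joins the left node $j$ to the right node $j+1$. These senders pay
$$a\cdot(u-\log2)+\text{penalty}.$$
For $j\ge0$, the slope $a$ equals $\kappa$ on nodes congruent to $j$ modulo 2, and it equals $1$ on the others. For $j<0$, the two values are exchanged. The penalty is $0$ on the left node and $1/J$ outside the two joined nodes.

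For the last link, $j=J-1$, the penalty on the right node is $0$. Every other link consists of equally likely types $(j,i,\xi)$, where $1\le i\le N$ and $\xi\in\{0,1\}^m$ has even parity. Such a type *favors* the points $(j+1,i,l,b)$ with $b\ne\xi_l$. Its penalty is $0$ at these points and $\delta$ on the rest of the right node.

Finally, each end has a *captive* type with slope $1$, penalty $0$ at that end, and penalty $1/J$ elsewhere. The two captive masses are $\nu_{-J}-\alpha w/2$ and $\nu_J-(1-\alpha/2)w$. All sender masses add up to one.

Assumptions 1 and 2.1 clearly hold. At the three possible distances, costs differ by at most $\delta$, $1/J$, and $(\kappa-1)|u-\log2|+1/J\le(1+u)\kappa$, respectively. So Assumption 2.2 holds too.

*The odd case.* Give score $\log2$ to occupied points and score $\infty$ to all others. Since $\xi\ne\sigma^{j+1,i}$, every type $(j,i,\xi)$ favors an occupied point. Hence all senders of a link are indifferent between their two nodes.

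Let a share $\alpha/2$ of each link type go left, uniformly over the occupied points. Let the rest go right, uniformly over the occupied points without penalty. The string $\xi\oplus\sigma^{j+1,i}$ is uniform on the odd strings, and this distribution is invariant under permutations of the coordinates. So all occupied points of a node receive equal mass, and $q=\nu$. By (1), this is an equilibrium.

*The even case.* Give score $\log2+z_j$ to the occupied points of node $j$, and score $\infty$ to all others. Since $2\kappa t\le1/J$, no sender gains by accepting the penalty $1/J$.

In each link but the last, a share $\alpha$ of the senders has $\xi=\sigma^{j+1,i}$ and favors no occupied point. These senders are indifferent between their two nodes, because (12) gives
$$\kappa z_j=z_{j+1}+\delta\quad(0\le j\le J-2),\qquad z_j=\kappa z_{j+1}+\delta\quad(j<0).$$
The other senders of these links prefer the right node, and they can again be spread uniformly over its occupied points. In the last link all senders are indifferent, since $\kappa z_{J-1}=z_J$. Thus every link can send any mass in $[0,\alpha w]$ to the left and the rest to the right.

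Let link $j$ send mass $\alpha w/2+E_j$ to the left, where
$$E_j=\sum_{k\le j}2\nu_k(e^{z_k}-1),\qquad|E_j|\le4t\le\alpha w/2.$$
Node $j$ then receives mass $\nu_j(2e^{z_j}-1)$; for $j=J$ this uses (16). So (1) holds, and we again have an equilibrium.

*Indistinguishability.* By Theorem 5, these two equilibria determine $\eta_{u^*}$ at the left end. Its values are $1/2$ and $1-e^{-t}/2$, which differ by at least $t/4$.

In either case, draw the hidden strings independently and uniformly with the prescribed parity. Any $m-1$ bits of such a string are independent and uniform. The laws of the sample in the two cases therefore agree on the event that every group is hit fewer than $m$ times.

There are $Q=(2J-1)N\ge\delta^{-d}/(8m)\ge n^{1+d\epsilon}/(8m)$ groups, each of mass at most $1/Q$. So this event fails with probability at most
$$Q\,(n/Q)^m=O\big(n^{1-(m-1)d\epsilon}\big)\to0.$$
The left end has mass at least $1/5$. Hence the average errors of any estimator in the two cases add up to at least $(1-o(1))\,t/20$. As $t=\alpha/(32\kappa J)$, the claim follows from (15). ■

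Define the minimax error
$$R_n=\sup_{(\mathcal X,\mathcal S,C)}\ \inf_{\hat u}\ \sup_{\mu,\nu}\ \mathbb E\operatorname{err}(\hat u),$$
where the first supremum ranges over all games that satisfy Assumptions 1 and 2 with given constants. The hardest game may thus depend on $n$. Theorems 10 and 11 and (10) determine the rate.

**Corollary 12** *Let $d>2$ and $D\ge\max(3,\kappa)$. Then $R_n=n^{-1/(2d)+o(1)}$ if $\kappa=1$, and $R_n=\Theta(1/\log n)$ if $\kappa>1$. Algorithm 1 attains both rates.*

## 6. Two Instances of the Game

The first instance removes the dependence on the dimension. The second examines our premise that legitimate senders are passive.

### 6.1 Finitely Many Campaign Templates

Spam often stems from a moderate number of templates. In this case neither $d$ nor $\kappa$ affects the rate. The result parallels the adaptation of empirical transport costs to the simpler marginal (Hundrieser et al., 2024). We make no claim about the running time of the estimator.

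**Theorem 13** *Let $|\mathcal S|=T$, and let Assumptions 1, 2.1, and 2.2 hold. Let $\hat u$ be the hull of any equilibrium score of $G_0(\hat\mu,\hat\nu)$. Then $\mathbb E\operatorname{err}(\hat u)\le K\sqrt{T/n}$, where $K$ depends only on $D$.*

**Proof.** Let $r_s$ be the density of $\gamma^*(\{s\}\times\cdot)$ with respect to $\nu$, chosen to vanish outside the best responses of $s$ to $u^*$. Then $\sum_sr_s=e^{u^*}-1\le e^M$ holds $\nu$-almost everywhere, and hence almost surely on the sample. Put $\tilde\mu(s)=\int r_s\,d\hat\nu$. Both $\tilde\mu(s)$ and $\hat\mu(s)$ have mean $\mu(s)$ and variance at most $e^M\mu(s)/n$. Therefore $\mathbb E\|\hat\mu-\tilde\mu\|_1\le K\sqrt{T/n}$.

Let $A=\{\hat u>u^*\}$, and let $\mathcal S_A$ be the set of types with a best response to $\hat u$ in $A$. By Lemma 4, $r_s$ vanishes outside $A$ for $s\in\mathcal S_A$. With (1), this gives
$$\int_A(e^{\hat u}-1)\,d\hat\nu\le\hat\mu(\mathcal S_A),\qquad\int_A(e^{u^*}-1)\,d\hat\nu\ge\tilde\mu(\mathcal S_A).$$
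Subtracting, and arguing symmetrically on $\{u^*>\hat u\}$, we obtain $\int|\hat u-u^*|\,d\hat\nu\le2\|\hat\mu-\tilde\mu\|_1$.

It remains to replace $\hat\nu$ by $\nu$. The score $\hat u$ is regular and has the form $\max_s\tau(s,\cdot,v_s)$. The subgraph of such a function is a union of $T$ sets, one from each of $T$ fixed nested families. If these unions shatter a finite set, then each of its points is cut out alone by a member of one family. A nested family cannot cut out two different singletons, so the VC dimension is at most $T$. For a class bounded by $M$ with this subgraph dimension, the expected uniform deviation of the means of $|u-u^*|$ is $O(M\sqrt{T/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). ■

### 6.2 Active Legitimate Senders

Brückner et al. (2012) allow changes to legitimate messages and observe that these messages hardly move in their experiments. The following model exhibits a similar effect, with an exact threshold.

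Let $C(s,x,u)=u+c(s,x)$, where $c$ is continuous and 1-Lipschitz in $x$. An example is $\mathcal S=\mathcal X$ with $c=\operatorname{dist}$. A share $\pi\in(0,1)$ of the legitimate senders of each instance $x$ is passive. The others choose an instance $x'$, possibly at random, that minimizes $u(x')+\chi\operatorname{dist}(x,x')$. The learner responds to the resulting legitimate distribution $\nu'\ge\pi\nu$. The empirical game is modified in the same way.

**Theorem 14** *If $\chi>1$, the modified theoretical game has an equilibrium, almost no legitimate sender moves in any of its equilibria, and its equilibrium score is that of Theorem 5. Theorem 6 then holds for the modified empirical game. For every $0<\chi\le1$ and every $\pi$, there is a two-point game with two different equilibrium scores.*

**Proof.** Let $\chi>1$. The hull $\bar u=\sup_s(V_u(s)-c(s,\cdot))_+$ of an equilibrium score is 1-Lipschitz. So staying is optimal against $u^*$, which proves existence.

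In any equilibrium, a move from $x$ to $x'$ requires $\bar u(x')+\chi\operatorname{dist}(x,x')\le u(x)$. Hence $(\chi-1)\operatorname{dist}(x,x')\le u(x)-\bar u(x)$. The mean distance moved is therefore at most
$$\frac1{\chi-1}\int(u-\bar u)\,d\nu\le\frac1{\pi(\chi-1)}\int(u-\bar u)\,d\nu'.\tag{17}$$
In the theoretical game, the right-hand side vanishes by (4).

In the proof of Theorem 6, apply Lemma 3 with the transformed empirical distributions $\hat\nu_j'$, along a subsequence on which they converge. The right-hand side of (17) then tends to zero. Consequently $W(\hat\nu_j',\hat\nu_j)\to0$ and $\int(u_j-\bar u_j)\,d\hat\nu_j\to0$. The rest of that proof is unchanged.

Now let $\chi\le1$. Take $\mathcal S=\mathcal X=\{0,1\}$ with uniform $\mu$ and $\nu$, let $c=\operatorname{dist}$, and set
$$u_0=\log\Big(1+\frac1\pi\Big),\qquad u_1=\log\Big(1+\frac1{2-\pi}\Big),\qquad\operatorname{dist}(0,1)=u_0-u_1>0.$$
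In one equilibrium nobody moves, and the score is $\log2$ at both points. In another, only the active legitimate senders at $0$ move, and they go to $1$. Then (1) gives the scores $u_0$ and $u_1$, against which all these choices are optimal. ■

## 7. Conclusion

We studied prediction games on compact input spaces with a logistic learner, passive legitimate senders, and abusive senders with arbitrary continuous, strictly increasing costs. The theoretical game determines one classifier. With a universal kernel and slowly vanishing regularization, all equilibria of Nash logistic regression approach it, uniformly over all distributions. No convexity of the senders' costs and no bound on their strength is needed.

Under Assumption 2, the difficulty of learning this classifier depends on how the senders trade scores against transformation costs. A common logistic loss gives a polynomial minimax rate, whereas arbitrarily small variations in its weight make the rate logarithmic. With finitely many sender types, the rate is parametric in both cases.

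Our results assume that the senders' costs are known. They do not provide an efficient solver for the kernel game itself, and they cover active legitimate senders only in the model of Section 6.2.

## References

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

A. Blanchet and G. Carlier. Optimal transport and Cournot–Nash equilibria. *Mathematics of Operations Research*, 41, 2016.

E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 2014.

M. Brückner, C. Kanzow, and T. Scheffer. Static prediction games for adversarial learning problems. *Journal of Machine Learning Research*, 13:2617–2654, 2012. Preprint 304, University of Würzburg, 2011.

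L. Dritsoula, P. Loiseau, and J. Musacchio. A game-theoretic analysis of adversarial classification. *IEEE Transactions on Information Forensics and Security*, 12, 2017.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

N. S. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956, 2024.

I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3, 1952.

S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211, 2018.

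I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior*, 13, 1996.

I. Milchtaich. Generic uniqueness of equilibrium in large crowding games. *Mathematics of Operations Research*, 25, 2000.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28, 2022.

G. Nöldeke and L. Samuelson. The implementation duality. *Econometrica*, 86, 2018.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *International Conference on Machine Learning*, 2020.

M. S. Pydi and V. Jog. The many faces of adversarial risk. arXiv:2201.08956, 2022.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33, 1965.

S. Rota Bulò, B. Biggio, I. Pillai, M. Pelillo, and F. Roli. Randomized prediction games for adversarial machine learning. *IEEE Transactions on Neural Networks and Learning Systems*, 28, 2017.

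B. Roussillon and P. Loiseau. Scalable optimal classifiers for adversarial settings under uncertainty. In *Decision and Game Theory for Security*, 2021.

I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory*, 51, 2005.

A. Vacher and F.-X. Vialard. Semi-dual unbalanced quadratic optimal transport: Fast statistical rates and convergent algorithm. In *International Conference on Machine Learning*, 2023.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
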